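# Sharp Growth Rates for Wireless Networked Control with Adaptive Transmission Power Under Blind and Delayed Jamming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transmission power adaptation is studied as a countermeasure against jamming for a stabilizable linear plant controlled over a Rayleigh-type fading channel. A dominant mode, of modulus $\rho>1$, is excited by an i.i.d. disturbance that does not concentrate near any point. Packets may carry real vectors, and the transmitter is limited only in its expected long-run average power. The attacker has bounded average power and a burst allowance $\kappa$, and overhears the loop with delay $d$. We show that the smallest worst-case first moment of the state, over all controllers and power policies, is $\rho^{(1+o(1))\ln\kappa/\ln\min\{d,\ln\kappa\}}$ as $\kappa$ and $d$ grow. This holds for all fixed positive values of the two average powers. We also show that if a blind attacker ($d=\infty$) can store energy without limit, then no policy of finite average power keeps the first moment bounded. The optimal growth in time is then $\rho^{(1+o(1))\ln t/\ln\ln t}$, in the limit-superior sense.

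## I. Introduction

Wireless links make feedback loops cheap to deploy, but they expose those loops to anyone who owns a radio. A jammer needs no access to packet contents. It only has to raise the interference at the receiver until packets are lost, and an unstable plant then drifts away.

Models of such denial-of-service attacks are surveyed in [2]. De Persis and Tesi [3] obtained input-to-state stability by bounding the frequency and duration of attacks, and Feng and Tesi [4] enlarged the tolerable class with predictors. Cetinkaya, Ishii, and Hayakawa [1] studied a probabilistic model with a fixed transmission power. Their attacker chooses its interference power independently of the channel randomness. They showed that an attacker who can save energy indefinitely may exploit the disturbance to make the state arbitrarily large. They then bounded the first moment of the state when the jamming energy in every time window exceeds a sufficiently small average by at most $\kappa$. That bound is exponential in $\kappa$. They also simulated a countermeasure that raises the transmission power after repeated losses, and left the analysis of time-varying power and of predictive control open.

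Power control without an attacker is treated in [5], [6]. The policies of [6] save energy by waiting for a fixed time after each success. With an attacker, [7] formulates a game for remote estimation, [8] optimizes a discounted cost under bounded i.i.d. interference, and [9] studies outage probability under average power constraints. These works do not determine how the best achievable state bound depends on the energy that the attacker can store.

In this paper, we determine how far the bound of [1] can be improved by any causal controller and any power policy with a given expected average power. We assume a Rayleigh-type channel and a disturbance that excites a dominant mode (Assumptions 2.1 and 2.2). Packets may carry real vectors, and the peak transmission power is not limited. For an attacker who overhears the loop with delay $d$, the optimal bound is

$$\rho^{(1+o(1))\ln\kappa/\ln\min\{d,\ln\kappa\}}\qquad\text{as }\min\{\kappa,d\}\to\infty,$$

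where $\rho$ is the spectral radius of the plant. Against the blind attackers of [1], the exponent thus falls from order $\kappa$ to $\ln\kappa/\ln\ln\kappa$, and no further. No smallness condition on the average jamming power is needed. On the other hand, the window restriction of [1] cannot be removed. If $\kappa$ is allowed to grow without bound, however slowly, no scheme of finite average power keeps the first moment bounded.

Our lower bound uses an attacker who raises its power geometrically and withdraws just before the transmitter would outbid it. Our matching policy also raises its power geometrically, but conceals its timing with random pauses. Geometric escalation and its randomization are classical in online algorithms [10]. Charging the defender's energy to the jammer's is the principle of resource-competitive analysis [11], developed there for unit-cost time slots. The predictor at the actuator is standard [4], [12]. To our knowledge, the growth law and both of its bounds are new.

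Section II sets up the problem, and Section III contains the main results. Section IV evaluates them on the plant of [1], and Section V concludes. The Appendix shows that finite packet alphabets, and a class of static controllers, force at least polynomial growth in $\kappa$.

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $v^*$ for the conjugate transpose, and $\mathbb 1[\cdot]$ for an indicator. Time intervals $[t_1,t_2)$ consist of integers.

## II. Networked Control with Adaptive Transmission Power

### A. System Dynamics

Consider the plant

$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(0)=0,\tag{1}$$

where $x(t)\in\mathbb R^n$, the pair $(A,B)$ is stabilizable, and $A$ has spectral radius $\rho>1$. At time $t$, the transmitter sends a packet with power $\xi(t)\ge0$, and the attacker emits interference with power $\phi(t)\ge0$. We set $l(t)=0$ if the packet is delivered and $l(t)=1$ otherwise.

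A *scheme* consists of measurable rules for the transmitter and the actuator, which may share a random seed $U$. The transmitter chooses $\xi(t)$ and the packet from $U$, the states up to time $t$, and the values of $l$ and $\phi$ up to time $t-1$. The actuator chooses $u(t)$ from $U$, the values of $l$ up to time $t$, and the packets delivered up to time $t$. This covers zero-input, hold-input, and predictive controllers, as well as the countermeasure in [1, Section IV].

**Assumption 2.1.** The vectors $w(t)$ are i.i.d. with $\bar w^2\triangleq\mathbb E\|w(0)\|^2<\infty$. There exist a unit vector $v\in\mathbb C^n$ with $v^*A=\lambda v^*$, $|\lambda|=\rho$, and a scalar $c_w>0$ such that

$$\mathbb P\big[|v^*w(0)-\zeta|\le\varepsilon\big]\le c_w\varepsilon,\qquad \zeta\in\mathbb C,\ \varepsilon>0.\tag{2}$$

Nondegenerate Gaussian disturbances satisfy this assumption. Only our lower bounds use (2).

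### B. Transmission Failure Model

Following [1], we let

$$l(t)\triangleq\mathbb 1\big[r(t)\le p(\phi(t),\xi(t))\big],$$

where the $r(t)$ are independent and uniform on $[0,1]$, and $p\colon[0,\infty)^2\to[0,1]$ is measurable.

**Assumption 2.2.** There exist $c_1,c_2,\sigma>0$ such that, for all $\phi,\xi\ge0$,

$$1-p(\phi,\xi)\le\frac{c_1\xi}{\phi+\sigma},\qquad \xi\,p(\phi,\xi)\le c_2(\phi+\sigma).\tag{3}$$

In particular, a step with $\xi(t)=0$ counts as a failure.

**Example 2.1.** After renaming constants, the two outage probabilities in [1, Example 2.1] are

$$1-\frac{e^{-c\sigma/\xi}}{1+c\phi/\xi}\qquad\text{and}\qquad 1-e^{-c(\phi+\sigma)/\xi}.$$

With $y=c(\phi+\sigma)/\xi$, both satisfy $e^{-y}\le1-p\le1/(1+y)$. Hence (3) holds with $c_1=1/c$ and $c_2=c$. The model of [1, Example 2.2] is not covered, since it delivers packets with positive probability at zero power. ◁

### C. Attack Model

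An attack has *delay* $d\in\{1,2,\ldots\}\cup\{\infty\}$ if $\phi(t)$ is a measurable function of a private seed $V$ and of $(x(i),\xi(i),l(i))$, $i\le t-d$. The attacker knows the scheme. The objects $U$, $V$, $\{w(t)\}$, and $\{r(t)\}$ are mutually independent. Attacks with $d=\infty$ are called *blind*.

Fix $\bar\phi>0$. We use the two budgets of [1, Assumptions 3.1 and 3.2], each required almost surely:

$$\sum_{i=0}^{t-1}\phi(i)\le\kappa+\bar\phi t,\qquad t\ge1,\tag{4}$$

$$\sum_{i=t_1}^{t_2-1}\phi(i)\le\kappa+\bar\phi(t_2-t_1),\qquad 0\le t_1<t_2.\tag{5}$$

Under (4), unused energy can be stored indefinitely. Under the stronger condition (5), the excess in any window is at most the *burst allowance* $\kappa$. The average transmission power of a scheme under a given attack is

$$\Xi\triangleq\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E[\xi(t)].$$

## III. Analysis of the Optimal State Bound

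We first relate runs of failures to the size of the state. We then find the optimal bound under (5), and finally the optimal growth under (4).

### A. Outages and Bounded Transmission Power

The transmitter sees the state, so failures may be correlated with the disturbance. The following lemma allows for this.

**Lemma 3.1.** *Suppose Assumption 2.1 holds. For any scheme, any attack, and $N\ge1$, if $\mathbb P[l(s)=\cdots=l(s+N-1)=1]\ge\pi>0$, then*

$$\mathbb E\|x(s+N)\|\ge\frac{\pi^2\rho^{N-1}}{4c_w}.$$

*Proof:* On the event in question, $u(s),\ldots,u(s+N-1)$ coincide with fixed functions of $U$ and the actuator's data from before time $s$. Substitute these functions into (1). On that event we get

$$v^*x(s+N)=\lambda^{N-1}(v^*w(s)-\zeta).$$

Here $\zeta$ is defined on the whole probability space as a function of $U$, those data, $x(s)$, and $w(s+1),\ldots,w(s+N-1)$. It is therefore independent of $w(s)$. By (2), the event $|v^*w(s)-\zeta|\le\pi/(2c_w)$ has probability at most $\pi/2$. So $\|x(s+N)\|\ge\rho^{N-1}\pi/(2c_w)$ with probability at least $\pi/2$. ∎

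**Example 3.1.** Suppose $\xi(t)\le\xi_{\max}$ for a fixed constant, as in the theorems and the countermeasure of [1]. Choose $\theta\in(0,1)$ with $\theta^2\rho>1$, and let $\phi^*\triangleq c_1\xi_{\max}/(1-\theta)$. For $\kappa\ge\phi^*$, let the attacker emit $\phi^*$ during the first $N=\lfloor\kappa/\phi^*\rfloor$ steps and nothing afterwards. This satisfies (5). By (3), all $N$ steps fail with probability at least $\theta^N$. Lemma 3.1 gives

$$\mathbb E\|x(N)\|\ge\frac{(\theta^2\rho)^N}{4c_w\rho}.$$

Exponential dependence on $\kappa$ is thus unavoidable with a fixed peak power. ◁

### B. Jamming with a Bounded Burst Allowance

Fix $\bar\xi>0$, and let $\mathcal A(\kappa,d)$ be the set of attacks with delay $d$ that satisfy (5). Call a scheme *feasible* if $\Xi\le\bar\xi$ under every attack in $\mathcal A(\kappa,d)$. Define

$$G(\kappa,d)\triangleq\inf_{\text{feasible schemes}}\ \sup_{\mathcal A(\kappa,d)}\ \sup_{t\ge0}\ \mathbb E\|x(t)\|,
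\qquad
\Gamma(\kappa,d)\triangleq\frac{\ln\kappa}{\ln\min\{d,\ln\kappa\}}.$$

**Theorem 3.2.** *Suppose Assumptions 2.1 and 2.2 hold, and let $\bar\phi,\bar\xi>0$. For every $\varepsilon\in(0,1)$ there exists $k_0$ such that*

$$\rho^{(1-\varepsilon)\Gamma(\kappa,d)}\le G(\kappa,d)\le\rho^{(1+\varepsilon)\Gamma(\kappa,d)}\tag{6}$$

*for all $\kappa\ge k_0$ and all $d\ge k_0$, including $d=\infty$. The upper bound is achieved by a scheme that does not depend on $\kappa$ and sets its power from acknowledgements and its own random numbers alone.*

We prove the theorem after three lemmas. For blind attacks, it gives

$$G(\kappa,\infty)=\kappa^{(\ln\rho+o(1))/\ln\ln\kappa}.$$

A delay of $\ln\kappa$ steps already gives the same rate. For a fixed large $d$ and $\kappa\ge e^d$, the optimum lies between the powers $\kappa^{(1\pm\varepsilon)\ln\rho/\ln d}$. Since $G$ is nonincreasing in $d$, every fixed finite delay forces at least polynomial growth. The average powers $\bar\phi$ and $\bar\xi$ affect only $k_0$.

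Informally, the transmitter can afford to multiply its power by $\Lambda$ after each failure only if the attacker is uncertain, by about $\Lambda$ steps, when a given level will be used. This uncertainty cannot exceed $d$ or the length of the outage. Overtaking the attacker then takes about $\ln\kappa/\ln\Lambda$ steps.

The first lemma constructs the attack on one interval, which we call an *epoch*.

**Lemma 3.3.** *Suppose Assumptions 2.1 and 2.2 hold. Let $H,N,\Lambda$ be positive integers with $\Lambda\ge4$ and $2\Lambda^N\le H$. Set $D\triangleq\min\{d,N\}$ and $\theta\triangleq1-1/(2D)$. Fix a scheme and an attack with delay $d$ on $[0,s_0)$. The attack can be continued on $[s_0,s_0+H)$, with delay $d$ and with energy surely at most $\bar\phi H/2$ there, so that at least one of the following holds:*

$$\sum_{t=s_0}^{s_0+H-1}\mathbb E[\xi(t)]\ge\frac{\bar\phi\Lambda}{96c_1D}\,H,\tag{7}$$

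$$\mathbb E\|x(t)\|\ge\frac{(\theta^2\rho)^N}{16c_w\rho}\quad\text{for some }t\in(s_0,s_0+H].\tag{8}$$

*If $d\ge N$, the continuation is a deterministic sequence.*

*Proof:* Let $\beta\triangleq\bar\phi/6$. We construct consecutive rounds with deterministic starting times, the first at $s_0$. Each round is a *feint* or a *strike*. A round starts at time $s$ only if $s<s_0+H/2$ and no strike has occurred. Otherwise the attacker is silent for the rest of the epoch.

We show by induction that a feint of length $\ell$ has $\ell\le H/2$ and satisfies

$$\text{mean jamming energy}\le2\beta\ell,\qquad\text{mean transmission energy}\ge\frac{\beta\Lambda}{8c_1D}\,\ell.\tag{9}$$

Consider a round starting at $s$. Let $S$ be the event that the attacker has spent at most $2\beta H$ in $[s_0,s)$. By (9), the mean of this energy is at most $\beta H$. Markov's inequality gives $\mathbb P[S]\ge1/2$.

Put $F_j\triangleq S$ for $j\le0$, and $F_j\triangleq S\cap\{l(s)=\cdots=l(s+j-1)=1\}$ for $j\ge1$. Consider the tentative continuation

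$$\phi(s+j)=\beta\Lambda^{j+1}\,\mathbb 1[F_{j-D+1}],\qquad0\le j<N,\tag{10}$$

and let $\pi_j\triangleq\mathbb P[F_j]$ under it. The event $S$ depends only on the attacker's own past actions. If $D=d$, then (10) uses only observations that are at least $d$ steps old. If $D=N$, it uses no observations, and $S$ is deterministic by induction.

*Strike.* Suppose $\pi_{j+1}\ge\theta\pi_j$ for all $0\le j<N$. The attacker then plays (10) in full. We have $\pi_N\ge\theta^N/2$ and $N\le H/2$, so Lemma 3.1 gives (8) with $t=s+N$.

*Feint.* Otherwise, let $j\in[0,N)$ be the first index with $\pi_{j+1}<\theta\pi_j$. Set

$$g\triangleq\pi_j\Lambda^j,\qquad \ell\triangleq\lceil2g\rceil.$$

The attacker plays (10) during $[s,s+j)$ and is silent during $[s+j,s+\ell)$. Since $\theta\Lambda\ge2$, we have $2g\ge(\theta\Lambda)^j\ge j+1$. Hence $j+1\le\ell\le4g$. Also $\ell\le2\Lambda^j\le H/2$.

The power $\xi(s+j)$ is the same random variable under the feint as under (10), because the two attacks agree before time $s+j$. Under (10), the interference at time $s+j$ equals $\beta\Lambda^{j+1}$ on $F_j$. By (3),

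$$\frac{\pi_j}{2D}<\pi_j-\pi_{j+1}\le\frac{c_1\mathbb E[\xi(s+j)]}{\beta\Lambda^{j+1}}.$$

Thus $\mathbb E[\xi(s+j)]\ge\beta\Lambda g/(2c_1D)$, which gives the second inequality in (9).

By the minimality of $j$, we have $\pi_k\le\theta^{-(j-k)}\pi_j$ for every integer $k\le j$. Moreover, $\theta^{-1}\le2$ and $\theta^{-D}\le2$. The mean jamming energy of the feint is therefore

$$\sum_{i=0}^{j-1}\beta\Lambda^{i+1}\pi_{i-D+1}\le2\beta g\sum_{i=0}^{j-1}(2/\Lambda)^{j-1-i}\le4\beta g\le2\beta\ell.$$

This completes the induction.

All rounds end within the epoch. If no strike occurs, the feints have total length at least $H/2$, and (9) gives (7). Finally, a round spends energy only on its event $S$, and it spends at most $\frac43\beta\Lambda^N\le\beta H$. The total in the epoch is thus surely at most $3\beta H=\bar\phi H/2$. ∎

We next describe the *randomized escalation scheme*. For integers $h\ge1$, let

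$$M\triangleq\Big\lceil\frac{21c_2(\bar\phi+\sigma)}{\bar\xi}\Big\rceil,\qquad m_h\triangleq Mh^22^h,\qquad q_h\triangleq h^32^h,\qquad L_h\triangleq2m_h+q_h.\tag{11}$$

Assume $d\ge L_1$, and set $h_d\triangleq\sup\{h:L_h\le d\}$, which is infinite when $d=\infty$. The transmitter operates as follows.

1. A *cycle* begins at time $0$ and immediately after each delivery. It runs through stages $i=1,2,\ldots$ until a packet is delivered. Stage $i$ has *type* $\min\{i,h_d\}$.
2. A stage of type $h$ begins with a silent pause, whose length is drawn afresh and uniformly from $\{m_h,\ldots,2m_h-1\}$. It then makes up to $q_h$ attempts at consecutive times, each carrying the current state.
3. The first attempt of a cycle uses power $a_0\triangleq c_2\sigma$. After a failed attempt in a stage of type $h$, the power for the next attempt is multiplied by $2^h$.

Number the attempts of a cycle $j=0,1,\ldots$. Attempt $j$ then has a deterministic stage, type, and power $a_j$. The actuator takes a gain $K$ for which $A+BK$ is Schur, sets $\hat x(-1)=0$, and applies

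$$u(t)=K\hat x(t),\qquad\hat x(t)=(1-l(t))x(t)+l(t)(A+BK)\hat x(t-1).\tag{12}$$

Write $z(t)\triangleq c_2(\phi(t)+\sigma)$. The next lemma charges the energy of each attempt to the interference that caused the preceding failures.

**Lemma 3.4.** *Suppose Assumption 2.2 holds. Under every attack with delay $d\ge L_1$, the randomized escalation scheme satisfies*

$$\sum_{t=0}^{T-1}\mathbb E[\xi(t)]\le\frac{21}{M}\sum_{t=0}^{T-1}\mathbb E[z(t)],\qquad T\ge1.\tag{13}$$

*In particular, $\Xi\le\bar\xi$ if the attack satisfies (4) or (5).*

*Proof:* Let $U=(U_0,U_1,\ldots)$ have independent uniform entries, and let a stage that begins at time $s$ draw its pause from $U_s$. Let $\mathcal F_s$ be generated by $V$, the whole disturbance sequence, and $(U_i,r(i))$, $i<s$. Whether stage $i$ of a cycle begins at time $s$ is determined by $\mathcal F_s$. So is $\phi(t)$ for every $t<s+d$. Since $L_h\le d$ for every type in use, this includes all times that the stage can occupy.

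No attempt is made at time $0$. Fix $t\ge1$ and an attempt number $j$. Suppose this attempt belongs to stage $i$, has type $h$, and is preceded by $k$ attempts within its stage. Let $E_j(t)$ be the event that attempt $j$ of some cycle is made at time $t$ and fails.

This event requires stage $i$ to begin at a time $s$ with $m_h\le t-k-s<2m_h$, and its pause to equal $t-k-s$. If $k\ge1$, it also requires attempt $j-1$ to fail at time $t-1$. Let $Y_j(t)$ be the number of times $s$ in this range at which a stage $i$ begins. For each such $s$, the variables $U_s$, $r(t-1)$, and $r(t)$ are independent of each other and of $\mathcal F_s$. Conditioning on $\mathcal F_s$, summing over $s$, and using (3), we obtain

$$a_{j+1}\mathbb P[E_j(t)]\le\frac{2^h}{m_h}\,\mathbb E[Y_j(t)f_j(t)],\tag{14}$$

where

$$f_j(t)\triangleq\begin{cases}z(t),&k=0,\\[2pt] \min\{a_j,z(t)\}\,\min\{1,\,2^hz(t-1)/a_j\},&k\ge1.\end{cases}$$

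We sum (14) over the attempts of one type $h$. Put $Z\triangleq z(t)+z(t-1)$. A stage of type $h$ lasts more than $m_h$ steps, so at most one such stage begins in any $m_h$ consecutive steps. Hence $Y_j(t)\le1$. The attempts with $k=0$ share the same range of $s$, so their values $Y_j(t)$ sum to at most $1$. They contribute at most $Z$ to $\sum_jY_j(t)f_j(t)$.

The powers of type $h$ form a geometric progression with ratio $2^h\ge2$. For the attempts with $k\ge1$, this gives three bounds:

- The terms $f_j(t)$ with $a_j\le Z$ are at most $a_j$, and they sum to at most $2Z$.
- At most one term has $Z<a_j\le2^hZ$, and it is at most $Z$.
- The terms with $a_j>2^hZ$ are at most $2^hZ^2/a_j$, and they sum to at most $2Z$.

So type $h$ contributes at most $6Z$ in all. Since $2^h/m_h=1/(Mh^2)$ and $\sum_hh^{-2}<5/3$,

$$\sum_{j\ge0}a_{j+1}\mathbb P[E_j(t)]\le\frac{10}M\,\mathbb E[z(t)+z(t-1)].\tag{15}$$

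Every attempt $j+1$ follows a failed attempt $j$ of the same cycle. Summing (15) over $1\le t<T$ therefore bounds the mean energy of all attempts before time $T$, except those numbered $0$. An attempt numbered $0$ occurs at a given time $t$ with probability at most $1/m_1=1/(2M)$, by the same conditioning, and it costs $a_0\le z(t)$. Adding the two parts gives (13). The last claim follows from (11). ∎

It remains to bound the state. This depends on the attack only through its peak power.

**Lemma 3.5.** *Suppose Assumptions 2.1 and 2.2 hold, and let $R>\rho$. There exists $C$, depending only on $R,A,B,K,\bar w$, with the following property. If $z(i)\le\Phi$ almost surely for all $i\le t$, and $h$ is an integer with $16M\le h\le h_d$, then the randomized escalation scheme satisfies $\mathbb E\|x(t)\|\le CR^{N^*}$, where*

$$N^*\triangleq2L_h+\Big(1+\frac{16M}h\Big)J,\qquad J\triangleq\Big\lceil\frac{\log_2(\Phi/a_0)}h\Big\rceil.\tag{16}$$

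*Proof:* Suppose the first $k$ steps of a cycle are failures. Let $\nu$ be the number of attempts of type at least $h$ among them. Stages $1,\ldots,h-1$ and the pause of stage $h$ take at most $L_1+\cdots+L_h\le2L_h$ steps. Each later pause follows a completed stage of some type $h'\ge h$, and its length is less than

$$2m_{h'+1}\le16m_{h'}\le(16M/h)\,q_{h'}.$$

Consequently $k\le2L_h+(1+16M/h)\nu$. For $k\ge N^*$, this implies $\nu\ge J+b$, where $b\triangleq\lfloor(k-N^*)/2\rfloor$.

Number the attempts of type at least $h$ from $0$. The one numbered $J+i$ has power at least $a_02^{h(J+i)}\ge2^i\Phi$. If it is made by time $t$, then by (3) it fails with conditional probability at most $2^{-i}$, given the past.

Let $\tau(t)$ be the number of consecutive failures ending at time $t$. If $\tau(t)=k\ge1$, then a cycle began at time $t-k+1$ and its first $k$ steps failed. Hence

$$\mathbb P[\tau(t)=k]\le\prod_{i=0}^{b-1}2^{-i}=2^{-b(b-1)/2},\qquad k\ge N^*.\tag{17}$$

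Set $e(t)\triangleq x(t)-\hat x(t)$, with $e(-1)=w(-1)=0$. By (1) and (12), $e(t)=l(t)(Ae(t-1)+w(t-1))$. Thus $e(t)=\sum_{i=0}^{\tau(t)-1}A^iw(t-1-i)$, and the Cauchy–Schwarz inequality gives

$$\mathbb E\|e(t)\|\le\bar w\sum_{k\ge1}\mathbb P[\tau(t)=k]^{1/2}\sum_{i=0}^{k-1}\|A^i\|.$$

The inner sum is at most a constant times $R^k$. By (17) and the convergence of $\sum_bR^{2b}2^{-b(b-1)/4}$, we get $\mathbb E\|e(t)\|\le C'R^{N^*}$, where $C'$ depends only on $R,A,\bar w$. The same bound holds at all earlier times. Finally,

$$x(t+1)=(A+BK)x(t)-BKe(t)+w(t),$$

and the claim follows because $\sum_i\|(A+BK)^i\|<\infty$. ∎

*Proof of Theorem 3.2:* All asymptotic statements refer to $\min\{\kappa,d\}\to\infty$. Write $\delta\triangleq\min\{d,\ln\kappa\}$ and $\Gamma=\Gamma(\kappa,d)$. Then $\delta\to\infty$ and $\Gamma\ge\ln\kappa/\ln\ln\kappa\to\infty$.

For the lower bound, fix a feasible scheme and let

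$$H\triangleq\lfloor\kappa/\bar\phi\rfloor,\qquad\Lambda\triangleq\lceil192c_1\bar\xi\delta/\bar\phi\rceil,\qquad N\triangleq\lfloor\ln(H/2)/\ln\Lambda\rfloor.$$

Since $\ln\Lambda\sim\ln\delta$, we have $N\sim\Gamma$. Eventually $\Lambda\ge4$ and $1\le N\le\ln\kappa$, so $D=\min\{d,N\}\le\delta$. Also $D\to\infty$, so $\theta\to1$.

Apply Lemma 3.3 successively to the epochs $[0,H),[H,2H),\ldots$. A window of length $L$ meets at most $L/H+2$ epochs. Its jamming energy is therefore at most $\bar\phi L/2+\bar\phi H\le\kappa+\bar\phi L$, and the resulting attack belongs to $\mathcal A(\kappa,d)$. If (7) held in every epoch, we would have $\Xi\ge2\bar\xi$, contradicting feasibility. So (8) holds in some epoch, and

$$\ln G(\kappa,d)\ge N\ln(\theta^2\rho)-\ln(16c_w\rho)=(1-o(1))\Gamma\ln\rho.$$

For the upper bound, use the randomized escalation scheme, which is feasible by Lemma 3.4. By (5), we may take $\Phi=c_2(\kappa+\bar\phi+\sigma)$ for all $t$. Let $h$ be the largest integer with

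$$L_h\le\min\{d,\ \ln\kappa/(\ln\ln\kappa)^2\}.\tag{18}$$

Then $h\le h_d$ and $h\to\infty$. Since $\ln L_h\sim\ln L_{h+1}\sim h\ln2$, we get $h\ln2\sim\ln\delta$. Hence $J\sim\Gamma$, $L_h=o(\Gamma)$, and $N^*\sim\Gamma$. Lemma 3.5 with $R=\rho^{1+\varepsilon/2}$ gives the upper bound in (6). ∎

### C. Jamming with Unlimited Energy Storage

Under (4), the attack of [1, Example 3.1] defeats a fixed-power transmitter on a scalar plant. The next result extends this obstruction to every scheme of finite average power and gives its exact rate.

**Theorem 3.6.** *Suppose Assumptions 2.1 and 2.2 hold, and let $\bar\phi>0$. For a given scheme and attack, define*

$$\chi\triangleq\limsup_{t\to\infty}\frac{\ln\ln t}{\ln t}\,\ln\mathbb E\|x(t)\|.$$

1. *For every scheme there is a deterministic attack, satisfying (4) with $\kappa=0$, under which $\Xi=\infty$ or $\chi\ge\ln\rho$.*
2. *For every $\bar\xi>0$, the randomized escalation scheme with $d=\infty$ has $\Xi\le\bar\xi$ and $\chi\le\ln\rho$ under every blind attack that satisfies (4) for some $\kappa\ge0$.*

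*Proof:* For the first claim, the attacker is silent before time $16$. For $k=4,5,\ldots$, apply Lemma 3.3 to the epoch $[2^k,2^{k+1})$ with

$$d=\infty,\qquad H=2^k,\qquad\Lambda=k,\qquad N=\lfloor(k-1)/\log_2k\rfloor.\tag{19}$$

The resulting attack is deterministic. For $2^k<t\le2^{k+1}$, its energy before time $t$ is at most $\bar\phi2^k\le\bar\phi t$, so (4) holds with $\kappa=0$.

Here $D=N$, which gives $\Lambda/D\ge\log_2k$ and $\theta^{2N}\ge1/4$. If (7) holds for infinitely many $k$, then the average power over $[0,2^{k+1})$ is unbounded, and $\Xi=\infty$. Otherwise, for every large $k$, (8) provides $t_k\in(2^k,2^{k+1}]$ with

$$\mathbb E\|x(t_k)\|\ge\frac{\rho^{N-1}}{64c_w}.$$

Since $N\sim\ln t_k/\ln\ln t_k$, we obtain $\chi\ge\ln\rho$.

For the second claim, Lemma 3.4 gives $\Xi\le\bar\xi$. By (4), Lemma 3.5 applies at each large time $t$ with $\Phi=c_2(\kappa+\bar\phi(t+1)+\sigma)$ and with $h$ chosen as in (18), using $t$ in place of $\kappa$. Then $N^*\sim\ln t/\ln\ln t$. Hence $\chi\le\ln R$ for every $R>\rho$. ∎

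**Remark 3.7.** Replace $\kappa$ in (5) by $\kappa(t_2)$, where $\kappa(\cdot)\ge0$ is nondecreasing and unbounded. Then every scheme has $\Xi=\infty$ or an unbounded first moment under some deterministic attack that satisfies this condition.

To see this, let the attacker wait until $\kappa(s)\ge16\bar\phi$. It then uses consecutive epochs with the parameters (19), where an epoch starting at $s$ takes the largest $k$ with $\bar\phi2^k\le\kappa(s)$. Epochs contained in a window have average power at most $\bar\phi/2$. At most two other epochs meet the window, and each contributes at most $\kappa(t_2)/2$. The condition therefore holds. Since $k\to\infty$, either (7) holds in all late epochs and $\Xi=\infty$, or (8) holds infinitely often and the first moment is unbounded. ◁

## IV. Numerical Example

We take the plant of [1, Section IV],

$$A=\begin{bmatrix}0.1&-1\\1.1&1.8\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad w(t)=\begin{bmatrix}0\\\tilde w(t)\end{bmatrix},$$

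with $\tilde w(t)$ i.i.d. and uniform on $[-0.5,0.5]$. The eigenvalues of $A$ are complex with modulus $\rho=\sqrt{1.28}$. Since $[1,\,0]$ is not a left eigenvector, Assumption 2.1 holds. The channel is the first one in Example 2.1, with $c=2$ and $\sigma=0.05$. Following [1], let $\bar\phi=0.27$, and let $\bar\xi=2$ be the fixed power used there. Theorem 3.2 gives

$$G(\kappa,\infty)=\kappa^{(0.1234\ldots+o(1))/\ln\ln\kappa}.$$

The figures below are computed from (3), without simulation.

*1) Fixed power:* Let $\xi(t)=2$, and let the attacker spread the energy $\kappa$ evenly over $N$ steps. Some packet is delivered in those steps with probability at most $N^2/\kappa$. With probability above $1/2$, the outage thus lasts at least $700$ steps for $\kappa=10^6$, and at least $700{,}000$ steps for $\kappa=10^{12}$.

*2) Randomized escalation:* For $d=\infty$ we have $M=7$ and $a_0=0.1$. The first two pauses take at most $27+223=250$ steps, and $a_j=0.1\cdot4^{j-1}$ for $2\le j\le33$. For $\kappa=10^6$, attempts $14,\ldots,19$ all fail with probability at most $0.3^6\cdot4^{-15}<10^{-12}$. A given cycle therefore exceeds $270$ steps with probability below $10^{-12}$. For $\kappa=10^{12}$, attempts $24,\ldots,29$ give the same bound for $280$ steps.

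The constants in (11) are not optimized. For small $\kappa$, the pauses can make the scheme worse than fixed power, and the threshold $k_0$ obtained from our proof is very large.

## V. Conclusion

Under Assumptions 2.1 and 2.2, we found the leading exponent of the best first-moment bound that an average-power-limited transmitter can guarantee against blind or long-delayed jamming. Against blind attacks, the exponent is $\ln\kappa/\ln\ln\kappa$, and a bounded burst allowance is necessary for a bound that is uniform in time. Attaining this rate uses high peak power, real-valued packets, and a predictor at the actuator. For short delays we have proved only a polynomial lower bound. Lower-order terms are also left open.

## Appendix

We show that power adaptation alone need not give the subpolynomial rate of Theorem 3.2. The proof combines a simpler form of the feints with the counting and volume arguments familiar from data-rate theorems [13].

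**Proposition A.1.** *Suppose Assumptions 2.1 and 2.2 hold, and let $\bar\phi,\bar\xi>0$. Consider either of the following classes of schemes.*

1. *Packets take values in a fixed set of $Q<\infty$ symbols.*
2. *The input is $u(t)=(1-l(t))Kx(t)$ for a fixed $K$, as in [1]. In this case assume also that $|\det A|>1$, that $\det(A+BK)\ne0$, and that $w(0)$ has a bounded density on $\mathbb R^n$.*

*Then there exists $\eta>0$ such that the following holds for all large $\kappa$. Every scheme in the class that is feasible for $\mathcal A(\kappa,\infty)$ has $\sup_t\mathbb E\|x(t)\|\ge\kappa^\eta$ under some deterministic attack satisfying (5).*

*Proof:* Fix $\alpha\in(0,1/2)$, to be chosen small, and let

$$\Lambda\triangleq\max\{2,\lceil8c_1\bar\xi/(\alpha\bar\phi)\rceil\},\qquad N\triangleq\lfloor\log_\Lambda(\kappa/(4\bar\phi))\rfloor.$$

Set $\phi(0)=0$ and build consecutive rounds from time $1$. For a round starting at $s$, consider the tentative ramp $\phi(s+j)=\bar\phi\Lambda^{j+1}$, $0\le j<N$. If it gives $\mathbb E[\xi(s+j)]>4\bar\xi\Lambda^j$ for some $j$, play only its first $j$ terms and pad the round with silence to length $2\Lambda^j$. Otherwise play the whole ramp, pad it to length $2\Lambda^N$, and remain silent afterwards.

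Each round has average power at most $\bar\phi$ and energy at most $\kappa/2$, so (5) holds. As in Lemma 3.3, truncating the ramp does not change $\xi(s+j)$. If every round were truncated, we would therefore have $\Xi\ge2\bar\xi$. So the whole ramp is played from some time $s\ge1$.

By (3), the mean number of deliveries in $[s,s+N)$ is at most $4c_1\bar\xi N/(\bar\phi\Lambda)\le\alpha N/2$. With probability at least $1/2$, there are thus at most $\alpha N$ deliveries. The number of such loss patterns is at most $e^{N\psi(\alpha)}$, where $\psi(\alpha)\triangleq-\alpha\ln\alpha-(1-\alpha)\ln(1-\alpha)$.

In the first class, these patterns and the delivered symbols form at most $W\triangleq e^{N\psi(\alpha)}Q^{\alpha N}$ possible records. For each record, the argument of Lemma 3.1 shows that

$$\mathbb P\big[\text{the record occurs and }\|x(s+N)\|\le\varepsilon\rho^{N-1}\big]\le c_w\varepsilon.$$

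Taking $\varepsilon=1/(4c_wW)$ and a union bound gives $\mathbb E\|x(s+N)\|\ge\rho^{N-1}/(16c_wW)$.

In the second class, fix one of these patterns. When it occurs, $x(s+N)=Fw(s-1)+\zeta$, where $\zeta$ is independent of $w(s-1)$ and $F$ is the corresponding product of the matrices $A$ and $A+BK$. We have $|\det F|\ge\gamma^N$, where

$$\gamma\triangleq|\det A|^{1-\alpha}\min\{1,|\det(A+BK)|\}^{\alpha}.$$

By the density bound, the probability that this pattern occurs and $\|x(s+N)\|\le X$ is at most $C_0X^n\gamma^{-N}$, for a constant $C_0$. A union bound gives

$$\mathbb E\|x(s+N)\|\ge\frac14\Big(\frac{\gamma^Ne^{-N\psi(\alpha)}}{4C_0}\Big)^{1/n}.$$

In either class, the bound grows exponentially in $N$ once $\alpha$ is small enough. Since $N\ge\log_\Lambda\kappa-O(1)$ and $\Lambda$ does not depend on $\kappa$, the claim follows. ∎
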